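\documentclass[11pt,a4paper]{article}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.55cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A Finite-Memory Proof of Universal Time-Uniform Trajectory Approximation with Recurrent Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bishop's theorem on the time-uniform approximation of contractive random dynamical systems by recurrent neural networks is revisited. A short proof is given, based on one geometric sum and one application of the classical feedforward approximation theorem. The network stores its recent inputs exactly and feeds back nothing approximate. Consequently the proof needs no stationary solution, no approximation under Lipschitz constraints, and no analysis of error propagation. Two conventions used in the original proof are made explicit, and counterexamples show that the theorem is false without either one.
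\end{abstract}

\section{Introduction}

A feedforward network with one hidden layer can approximate any $p$-integrable function under any finite measure \cite{Hornik}. For a recurrent neural network (RNN) one asks instead for the approximation of whole trajectories. On a finite time interval it is enough to approximate the transition map well \cite{SZ}. On an infinite interval, something must stop the errors from building up.

Bishop \cite[Theorem 1]{Bishop} states that a stationary random dynamical system that contracts exponentially in the $p$-th mean can be tracked by an RNN, to any accuracy, at all times. States and inputs may be unbounded, the inputs may be dependent, and the RNN is itself contractive. The argument there, also used for Bayesian filters in \cite{BB}, approximates the transition map and iterates the approximation. Most of the effort goes into controlling the resulting perturbed recursion.

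In this article we prove the theorem by keeping \textbf{all approximation outside the feedback loop}. The recurrent layer is a shift register of length $m$, initially filled with copies of the initial state. Over all time, the contents of this register have at most $m+1$ different laws. A single feedforward readout, fitted under the sum of these laws, is therefore accurate at every time. The network is contractive because the register is overwritten after $m$ steps.

The ingredients have a long history. Replacing a stable system by a function of a finite input window is the idea behind fading memory \cite{BC}; see \cite{MH,HR,PHB} for neural networks with bounded inputs. The closest work is that of Gonon and Ortega \cite[Corollary III.6]{GO}, who combine a linear shift register with a neural readout to approximate a given $p$-integrable functional of a semi-infinite random input. That result does not treat a trajectory started from a prescribed initial state. A first layer that memorises inputs is used on finite horizons by Lo \cite{Lo}, and together with a stored initial state in \cite{BB} and \cite[Appendix B]{Bishop}. Our geometric sum is the usual estimate for backward iterations \cite{WS,DT}. What we add is the observation that one register and one readout handle the transient, the infinite horizon and the contractivity of the network together.

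The proof is in Section \ref{sec:main}. We compare it with the original in Section \ref{sec:disc}, once the notation is available. Section \ref{sec:examples} contains two counterexamples that bear on how the hypotheses must be read; they play no part in the proof.

\section{Dynamical Systems}

Let $\mathbb{X}\subseteq\mathbb{R}^{d_x}$ and $\mathbb{U}\subseteq\mathbb{R}^{d_u}$ be Borel sets, and let $f:\mathbb{X}\times\mathbb{U}\to\mathbb{X}$ be Borel measurable and Lipschitz in its first argument. Fix $p\in[1,\infty)$ and a norm $\|\cdot\|$ on each Euclidean space. Write $\|\cdot\|_p:=\mathsf{E}[\|\cdot\|^p]^{1/p}$ and $\mathbb{N}:=\{0,1,2,\ldots\}$. Products of maps denote compositions.

\subsection{Random Dynamical Systems}

A random input sequence $\{U_t\,|\,t\in\mathbb{Z}\}$ in $\mathbb{U}$ and an initial state $X_0$ in $\mathbb{X}$ determine random maps and a trajectory,
\begin{equation}
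F_t:=f(\cdot,U_t),\qquad F_{t,s}:=F_t\cdots F_{s+1},\qquad X_t:=F_{t,0}(X_0),
\end{equation}
with $F_{t,t}:=\mathrm{Id}$. Two-sided time is only a convenience, since every stationary sequence has a two-sided extension. Following \cite{Bishop}, we call the maps \textit{exponentially $p$-contractive} if there are $C<\infty$ and $\lambda\in(0,1)$ with
\begin{equation}\label{eq:contract}
\big\|F_{t,0}(\xi)-F_{t,0}(\eta)\big\|_p^p\,\leq\,C\lambda^{t-s}\,\big\|F_{s,0}(\xi)-F_{s,0}(\eta)\big\|_p^p
\end{equation}
for all $t>s\geq0$ and all initial states $\xi,\eta$.

We adopt two conventions. Both are used in the proof in \cite{Bishop}, although the statement there does not spell them out. Section \ref{sec:examples} shows that the statement is false if either is dropped.
\begin{itemize}
\item[(a)] Stationarity of the system means stationarity of its inputs; see the line after \cite[(4.9)]{Bishop}.
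\item[(b)] An initial state in \eqref{eq:contract} may be deterministic, or a $p$-integrable function of the past inputs $U_0,U_{-1},\ldots$. In \cite[(4.7)--(4.9)]{Bishop} the condition is applied to the state $X_\infty:=\lim_n F_{0,-n}(x)$.
\end{itemize}

We need only a small part of \eqref{eq:contract}. Suppose that $X_0$ is $p$-integrable and independent of the inputs, and that $\|F_0(x)-x\|_p<\infty$ for some $x\in\mathbb{X}$. Then, with $\rho:=\lambda^{1/p}$ and some finite $K$,
\begin{equation}\label{eq:used}
\big\|X_t-F_{t,0}(x)\big\|_p\leq K\rho^t,\qquad
\big\|F_{t,-1}(x)-F_{t,0}(x)\big\|_p\leq K\rho^t,\qquad t\in\mathbb{N}.
\end{equation}
Both bounds come from \eqref{eq:contract} with $s=0$ and $\eta=x$. For the first, take $\xi$ deterministic and integrate against the law of $X_0$. For the second, take $\xi=F_0(x)$.

This asks no more of convention (b) than \cite{Bishop} does. The estimate used there has the form $\|F_{t,0}(x)-F_{t,0}(X_\infty)\|_p\leq K'\rho^t$. Shifted by one step it reads $\|F_{t,-1}(x)-F_{t,0}(X_\infty)\|_p\leq K'\rho^{t+1}$, and adding the two gives the second bound in \eqref{eq:used}.

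\subsection{Example: When Deterministic Initial States Are Enough}

Often \eqref{eq:used} follows without convention (b). If the inputs are independent, condition on $F_0(x)$. If $\mathbb{U}$ is finite, with any dependence between the inputs, sum \eqref{eq:contract} over the finitely many values of $F_0(x)$. If $f(x,u)=\mathbf{A}x+\mathbf{B}u$ and $\mathbf{A}$ has spectral radius below one, use $F_{t,-1}(x)-F_{t,0}(x)=\mathbf{A}^t(F_0(x)-x)$.

\section{Recurrent Neural Network Architectures}

Let $\sigma:=\max\{\cdot,0\}$, applied to each coordinate. The networks in \cite[Theorem 1]{Bishop} have $L$ layers and a state $h_t=(h_{1,t},\ldots,h_{L,t})$ that is updated by
\begin{equation}\label{eq:rnn}
h_{0,t}:=U_t,\qquad
h_{l,t}=\sigma\big(\tau_l(h_{l-1,t})+\varphi_l(h_{t-1})\big)\quad(1\leq l<L),\qquad
h_{L,t}=\tau_L(h_{L-1,t}).
\end{equation}
Here the $\tau_l$ and $\varphi_l$ are affine maps between finite-dimensional spaces. The output is $\widehat{X}_t:=h_{L,t}\in\mathbb{R}^{d_x}$.

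We write the update as $h_t=\widehat{f}(h_{t-1},U_t)=\widehat{F}_t(h_{t-1})$ and put $\widehat{F}_{t,s}:=\widehat{F}_t\cdots\widehat{F}_{s+1}$. Contractivity of the network means \eqref{eq:contract} for these maps of the full state. Being built from affine maps and $\sigma$, the map $\widehat{f}$ is globally Lipschitz.

\section{Universal Time-Uniform Trajectory Approximation}\label{sec:main}

We can now state and prove \cite[Theorem 1]{Bishop}.

\begin{theorem}\label{thm:main}
Let $\{U_t\}$ be stationary, let $\{F_t\}$ be exponentially $p$-contractive, and let $\|F_0(x)-x\|_p<\infty$ for some $x\in\mathbb{X}$. Let $X_0$ be $p$-integrable and independent of the inputs. For every $\epsilon>0$ there are a finite RNN of the form \eqref{eq:rnn} and a random initial state $h_0=H_0$ such that
\begin{equation}\label{eq:goal}
\big\|\widehat{X}_t-X_t\big\|_p\,\leq\,\epsilon\qquad\text{for all }t\in\mathbb{N},
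\end{equation}
and $\{\widehat{F}_t\}$ is exponentially $p$-contractive.
\end{theorem}

The proof gives slightly more: two hidden layers suffice, $H_0$ is a function of $X_0$ alone, and the network contracts along every input sequence. No moment of $U_t$ is required.

\begin{proof}
\textbf{Truncation.} For $t\geq m\geq0$,
\[
X_t-F_{t,t-m}(x)\,=\,X_t-F_{t,0}(x)+\sum_{k=m}^{t-1}\big(F_{t,t-k-1}(x)-F_{t,t-k}(x)\big).
\]
By stationarity, the $k$-th summand has the law of $F_{k,-1}(x)-F_{k,0}(x)$. Hence \eqref{eq:used} gives
\begin{equation}\label{eq:trunc}
\big\|X_t-F_{t,t-m}(x)\big\|_p\,\leq\,K\rho^m/(1-\rho).
\end{equation}
The case $m=0$ shows that every $X_t$ is $p$-integrable. Now fix $m\geq1$ with $K\rho^m/(1-\rho)\leq\epsilon/2$.

\medskip\noindent\textbf{Memory.} Define records $Z_t$ and a window $W_t$ by
\[
Z_t:=\begin{cases}\sigma(1,U_t,-U_t,0,0),&t\geq1,\\ \sigma(0,0,0,X_0,-X_0),&t\leq0,\end{cases}
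\qquad\quad W_t:=(Z_t,Z_{t-1},\ldots,Z_{t-m+1}).
\]
Let $\tau_1(u):=((1,u,-u,0,0),0,\ldots,0)$, and let $\mathbf{S}(z_1,\ldots,z_m):=(0,z_1,\ldots,z_{m-1})$ be the block shift. Since $\sigma$ fixes non-negative vectors,
\begin{equation}\label{eq:register}
W_t=\sigma\big(\tau_1(U_t)+\mathbf{S}W_{t-1}\big),\qquad t\geq1.
\end{equation}
Extend $f$ by zero outside $\mathbb{X}\times\mathbb{U}$. For a block $z=(c,u,u',y,y')$, let $G_z$ be the map $f(\cdot,u-u')$ if $c=1$, and the constant map $y-y'$ otherwise. As $\sigma(v)-\sigma(-v)=v$, the map $G_{Z_t}$ is $F_t$ for $t\geq1$ and is the constant $X_0$ for $t\leq0$. Define the Borel function $g(z_1,\ldots,z_m):=G_{z_1}\cdots G_{z_m}(x)$. Then $g(W_t)=X_t$ for $0\leq t<m$, and $g(W_t)=F_{t,t-m}(x)$ for $t\geq m$. By \eqref{eq:trunc},
\begin{equation}\label{eq:half1}
\big\|g(W_t)-X_t\big\|_p\leq\epsilon/2\qquad\text{for all }t\in\mathbb{N}.
\end{equation}

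\medskip\noindent\textbf{Readout.} Let $\nu:=\sum_{t=0}^{m}\mathrm{Law}(W_t)$. This is a finite measure, and $g\in L^p(\nu)$ by \eqref{eq:half1}. The classical feedforward theorem (Lemma \ref{lem:ff} in Appendix \ref{app:ff}) gives affine maps $\tau_2,\tau_3$ such that $\widehat{g}:=\tau_3\,\sigma\,\tau_2$ satisfies $\|\widehat{g}-g\|_{L^p(\nu)}\leq\epsilon/2$. By stationarity, $W_t$ has the law of $W_m$ whenever $t\geq m$. Thus $\mathrm{Law}(W_t)\leq\nu$ for every $t\in\mathbb{N}$, and
\begin{equation}\label{eq:half2}
\big\|\widehat{g}(W_t)-g(W_t)\big\|_p\leq\epsilon/2\qquad\text{for all }t\in\mathbb{N}.
\end{equation}
In \eqref{eq:rnn} take $L=3$, these maps $\tau_1,\tau_2,\tau_3$, and the feedback maps $\varphi_1(h_1,h_2,h_3):=\mathbf{S}h_1$ and $\varphi_2:=0$. Start from $H_0:=(W_0,\sigma\tau_2(W_0),\widehat{g}(W_0))$. By \eqref{eq:register}, $h_{1,t}=W_t$ and $\widehat{X}_t=\widehat{g}(W_t)$ for all $t\in\mathbb{N}$. Adding \eqref{eq:half1} and \eqref{eq:half2} proves \eqref{eq:goal}.

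\medskip\noindent\textbf{Contractivity.} Run the network from any two states $h,h'$ with the same inputs. After $m$ steps the first layer has been overwritten, so from then on the two full states coincide. Before then, each step multiplies their distance by at most a Lipschitz constant $\Lambda\geq1$ of $\widehat{f}$ in the state. Hence, for all $t>s$,
\[
\big\|\widehat{F}_{t,s}(h)-\widehat{F}_{t,s}(h')\big\|\,\leq\,(2\Lambda)^m\,2^{-(t-s)}\,\|h-h'\|.
\]
Substituting $h=\widehat{F}_{s,0}(\xi)$ and $h'=\widehat{F}_{s,0}(\eta)$ and taking $p$-th moments gives \eqref{eq:contract} for the network.
\end{proof}

\section{Discussion}\label{sec:disc}

The argument in \cite{Bishop,BB} has four components. It propagates one-step errors through the network. It compares the trajectory with a stationary solution, obtained from an extension of Elton's theorem \cite{Elton}. It approximates $f$ on a non-compact domain without increasing Lipschitz constants. Finally, it transfers contractivity from the system to the network. None of these is needed above. The readout error is never fed back, so the Lipschitz constant of the readout may be as large as we like. The regularity of $f$ beyond measurability is not used in Section \ref{sec:main}.

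The proof also avoids two steps of the original that are incomplete as written. First, a comparison of Lipschitz constants does not transfer contraction on average. In \cite[Section 2.3]{Bishop} both maps have constant $10/9$, while the identity has a smaller constant and does not contract. Second, the final choice of tolerance in \cite{Bishop} requires $\epsilon$ to exceed a fixed multiple of $\|x_0-X_\infty\|_p$, so it does not reach small $\epsilon$ from a non-stationary start. Here the transient just contributes $m$ terms to the measure $\nu$.

The cost is a feedback vector of dimension $m(1+2d_u+2d_x)$, where $m=O(\log(1/\epsilon))$. The construction in \cite{Bishop} aims to feed back only the $d_x$-dimensional output. That restriction appears in the corollaries there but is not part of the theorem, and we make no claim about it. In the other direction, the exponential rate is inessential to our proof. It is enough that the first quantity in \eqref{eq:used} is finite and tends to zero, and that the second is summable.

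\section{Additional Illustrative Examples}\label{sec:examples}

We show that neither convention (a) nor (b) can be dropped, even if $H_0$ may be non-integrable and may depend on the entire input sequence. In both examples $p=1$, $\mathbb{X}=\mathbb{R}$ and $X_0=0$. Network states carry the maximum norm, and the network is required to contract only from deterministic states.

\subsection{A Counterexample with Contraction from Deterministic States Only}

It is known that dependent coefficients can destroy the moments of an affine recursion \cite[Section 2.2]{DT}. The following example is of that kind. Let the $A_t$ be independent, equal to $2$ with probability $1/3$ and to $0$ otherwise. Put
\[
B_t:=1+\sum_{k\geq1}A_{t+1}\cdots A_{t+k},\qquad U_t:=(A_t,B_t),\qquad F_t(x):=A_tx+B_t.
\]
The inputs are stationary, $\mathsf{E}[B_t]=3$, and every map is $2$-Lipschitz. For deterministic $x,y$ we have $\mathsf{E}|F_{t,0}(x)-F_{t,0}(y)|=(2/3)^t|x-y|$, so \eqref{eq:contract} holds for deterministic states. However, if $t>n$ and $A_{t-n+1}=\cdots=A_t=2$, then $X_t\geq2^nB_{t-n}\geq4^n$. Therefore
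\begin{equation}\label{eq:heavy}
\mathsf{E}\big[\min\{X_t,4^n\}\big]\,\geq\,(4/3)^n,\qquad t>n.
\end{equation}

Consider any contractive RNN. Choose $r$ with $\mathsf{E}\|\widehat{F}_{r,0}(h)-\widehat{F}_{r,0}(0)\|\leq\|h\|/2$ for all $h$. Write $\widehat{F}_{r,0}(h)=\Phi(h,V)$, where $V:=(U_1,\ldots,U_r)$ is integrable and $\Phi$ is globally Lipschitz. There is then a constant $c$ such that, for all deterministic $h$ and $v$,
\begin{align*}
\|\Phi(h,v)\|&\leq\mathsf{E}\|\Phi(h,v)-\Phi(h,V)\|+\mathsf{E}\|\Phi(h,V)-\Phi(0,V)\|+\mathsf{E}\|\Phi(0,V)\|\\
&\leq\|h\|/2+c\,(1+\|v\|).
\end{align*}
Iterating gives $|\widehat{X}_{kr}|\leq2^{-k}\|H_0\|+R_k$, where $R_k\geq0$ and $\mathsf{E}[R_k]\leq c':=2c(1+\mathsf{E}\|V\|)$. If \eqref{eq:goal} held, then \eqref{eq:heavy} would give
\[
(4/3)^n\,\leq\,\mathsf{E}\big[\min\{2^{-k}\|H_0\|,4^n\}\big]+c'+\epsilon,\qquad kr>n.
\]
Letting $k\to\infty$ and then $n\to\infty$ yields a contradiction, whatever the value of $\epsilon$.

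\subsection{A Counterexample with Stationary Maps and Non-Stationary Inputs}

Let the $\zeta_t$ be independent fair signs, and put $U_t:=e^{-|t|^3}\zeta_t$ and $f(x,u):=\mathrm{sign}(u)$. The maps $F_t\equiv\zeta_t$ are stationary and satisfy \eqref{eq:contract}, and $X_t=\zeta_t$ for $t\geq1$.

Consider any contractive RNN, with constants $C,\lambda$, whose update is $\Lambda$-Lipschitz in each argument, $\Lambda\geq1$. Let $t\geq3$ and $k:=\lceil\sqrt{t}\,\rceil<t$. Let $\Psi_t$ be the map $\widehat{F}_{t,0}$ with the inputs after time $k$ replaced by zero. These two maps differ everywhere by at most $\delta_t:=t\Lambda^te^{-k^3}$. Since $\Psi_t$ depends only on $k$ fair signs, for every realisation and every $h$ we have
\[
\|\Psi_t(h)-\Psi_t(0)\|\,\leq\,2^k\,\mathsf{E}\|\Psi_t(h)-\Psi_t(0)\|\,\leq\,2^k\big(C\lambda^t\|h\|+2\delta_t\big)\,\longrightarrow\,0.
\]
Let $Y_t$ be the output coordinate of $\Psi_t(0)$. It follows that $\widehat{X}_t-Y_t\to0$ pointwise, for any $H_0$. But $Y_t$ is independent of $\zeta_t$, so $\mathsf{P}(|Y_t-X_t|\geq1)\geq1/2$. Hence \eqref{eq:goal} fails for every $\epsilon<1/2$.

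\appendix

\section{Approximation by Feedforward Networks}\label{app:ff}

The only approximation result we use is \cite[Theorem 1]{Hornik}, applied to the bounded activation $\psi(r):=\sigma(r)-\sigma(r-1)$. For completeness we include its standard proof, which is due to \cite{Cybenko,Hornik}.

\begin{lemma}\label{lem:ff}
Let $\nu$ be a finite Borel measure on $\mathbb{R}^d$ and let $1\leq p<\infty$. The functions $\tau'\,\sigma\,\tau$, with $\tau:\mathbb{R}^d\to\mathbb{R}^n$ and $\tau':\mathbb{R}^n\to\mathbb{R}^{d_x}$ affine and $n$ finite, are dense in $L^p(\nu;\mathbb{R}^{d_x})$.
\end{lemma}

\begin{proof}
Working one coordinate at a time, it suffices to show that the functions $w\mapsto\psi(a^\top w+b)$ span a dense subspace of $L^p(\nu)$. If not, the Hahn--Banach theorem gives a non-zero $\phi\in L^q(\nu)\subseteq L^1(\nu)$, with $1/p+1/q=1$, that annihilates all of them. Replace $(a,b)$ by $(ka,kb)$ and let $k\to\infty$. By dominated convergence, the finite signed measure $\phi\,d\nu$ assigns zero mass to every set $\{w:a^\top w+b>0\}$. Its image under every linear functional is therefore zero, and so is its Fourier transform. Hence $\phi=0$, a contradiction.
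\end{proof}

\end{document}
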